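# A Short Derivation of the Optimized Gradient Method for Strongly Convex Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum and over-relaxation accelerate the gradient method at little cost per iteration, provided that their coefficients are well chosen. For strongly convex quadratic problems and step size $1/L$, Kim and Fessler found the coefficients that minimize the spectral radius of the iteration. The resulting method, OGM-$q$, has a faster linear rate than the fast gradient method. Their derivation uses a two-case formula for the spectral radius, its quasi-convexity in two different variables, and two nested minimizations. This paper proves the same result, together with uniqueness of the optimal coefficients, using two one-line inequalities. The proof needs no root formula, quasi-convexity or stability criterion. As by-products, we obtain an exact finite-iteration bound for OGM-$q$ and determine the best rate when the step size is also free.

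## 1 Introduction

First-order methods are a standard choice for large problems, and quadratic functions are the usual setting for tuning their coefficients. The best constant coefficients in this setting are known for the gradient method (GM), the heavy-ball method [1], and Nesterov's fast gradient method (FGM) [2, 3].

The optimized gradient method (OGM) [4] adds an over-relaxation term to FGM. In their study of adaptive restart for OGM, Kim and Fessler [5, Sec. 3.3] optimized the momentum and over-relaxation jointly for the step size $1/L$. They showed that the smallest possible spectral radius is
$$\frac{2+q-\sqrt{q^2+8q}}{2},$$
where $1/q$ is the condition number, and that this improves on FGM. Although [5] has no numbered theorems, this is its main proved result. Its analysis of adaptive restart builds on this result, is presented there as heuristic, and is not treated here.

This paper gives a shorter proof. One chain of inequalities shows that at most one pair of coefficients can achieve a spectral radius this small. One computation of a real part shows that this pair does achieve it. Both devices come from earlier work. The first is the evaluation of a characteristic polynomial at $1$, which Arjevani, Shalev-Shwartz and Shamir [6] used for lower bounds. The second is the positive-realness argument of robust control [7]. Our contribution is to apply them so that they replace all of the spectral radius calculations in the derivation of OGM-$q$.

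Sec. 2 describes the problem and the methods. Sec. 3 reviews the existing approaches and gives the complete proof. Sec. 4 derives two further results that the proof does not rely on, and Sec. 5 concludes.

## 2 Problem and Methods

### 2.1 Strongly Convex Quadratic Problem

We consider minimizing
$$f(x)=\tfrac12x^\top Qx-p^\top x$$
over $\mathbb R^d$, where $Q$ is symmetric with smallest eigenvalue $\mu>0$ and largest eigenvalue $L$. We write $x_*:=Q^{-1}p$ and $q:=\mu/L$. We assume $q<1$, since otherwise one gradient step of size $1/L$ solves the problem.

### 2.2 Review of Accelerated Methods with Constant Coefficients

Alg. 1 shows the accelerated first-order methods (AFM) of [5] with constant real coefficients: a step size $\alpha$, a momentum $\beta$ and an over-relaxation $\gamma$.

> **Algorithm 1** AFM with constant coefficients
>
> **Input:** $x_0=y_0\in\mathbb R^d$. For $k\ge0$:
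> $$\begin{aligned}y_{k+1}&=x_k-\alpha\nabla f(x_k),\\ x_{k+1}&=y_{k+1}+\beta(y_{k+1}-y_k)+\gamma(y_{k+1}-x_k).\end{aligned}$$

Table 1 lists the tuned methods with which OGM-$q$ is compared.

**Table 1** Known spectral radii for quadratic problems

| Method | Coefficients held fixed | Spectral radius |
|---|---|---|
| FGM-$q$ [2, 3] | $\alpha=1/L,\ \gamma=0$ | $1-\sqrt q$ |
| FGM$'$-$q$ [3, Prop. 1] | $\gamma=0$ | $s:=1-\dfrac{2\sqrt q}{\sqrt{3+q}}$ |
| Heavy-ball [1] | (not an AFM) | $b:=\dfrac{1-\sqrt q}{1+\sqrt q}$ |

## 3 Spectral Analysis of AFM

This section first derives the characteristic polynomials of AFM. It then reviews how such polynomials have been optimized before, and proves the main result.

### 3.1 Characteristic Polynomials of AFM

Let $M:=I-\alpha Q$, so that $y_{k+1}-x_*=M(x_k-x_*)$. Substituting this into the second update of Alg. 1 shows that $e_k=x_k-x_*$ satisfies
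$$e_{k+1}=\big((1+\beta+\gamma)M-\gamma I\big)e_k-\beta Me_{k-1},\qquad k\ge1.\tag{1}$$
Multiplying the update for $x_k-x_*$ by $M$ shows that $e_k=y_k-x_*$ also satisfies (1). For either sequence, $\xi_k:=(e_k^\top,e_{k-1}^\top)^\top$ therefore evolves by $\xi_{k+1}=T\xi_k$, where
$$T:=\begin{bmatrix}(1+\beta+\gamma)M-\gamma I&-\beta M\\ I&0\end{bmatrix}.$$
The spectral radius $\rho(T)$ equals $\lim_k\|T^k\|^{1/k}$ by Gelfand's formula. Hence, for any $\epsilon>0$ and all sufficiently large $k$,
$$\|\xi_{k+1}\|^2\le(\rho(T)+\epsilon)^{2k}\|\xi_1\|^2.\tag{2}$$

Diagonalizing $Q$ splits $T$ into $2\times2$ blocks, one for each eigenvalue $\lambda$ of $Q$. Their characteristic polynomials are
$$P_\lambda(r)=r(r+\gamma)-(1-\alpha\lambda)\big((1+\beta+\gamma)r-\beta\big),\tag{3}$$
and $\rho(T)$ is the largest modulus of their roots. The polynomial $P_\lambda$ is monic, depends affinely on $\lambda$, and satisfies
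$$P_\lambda(0)=\beta(1-\alpha\lambda),\qquad P_\lambda(1)=\alpha\lambda(1+\gamma).\tag{4}$$

### 3.2 Review of Approaches to Optimizing the Coefficients

The reduction to (3) is standard [1, 3, 5]. From there, the derivation in [5] has five steps:

1. It writes the largest root modulus of $P_\lambda$ explicitly, in two cases according to the sign of the discriminant.
2. It argues that this expression is quasi-convex in $\lambda$, leaving only $\lambda\in\{\mu,L\}$.
3. It uses quasi-convexity in $\beta$ to place the best $\beta$, for each $\gamma$, at the smaller zero of a discriminant.
4. It solves for that zero and substitutes it into the root formula.
5. It solves the remaining minimax problem in $\gamma$.

Later work on two-step methods uses the Jury criterion, which describes the real monic quadratics with roots in a given centered disc by linear inequalities in their coefficients. Van Scoy and Lessard [8, Appx. A.1] deduce quasi-convexity in $\lambda$ from it. Mohammadi, Razaviyayn and Jovanović [9, Sec. IV] recover the optimal coefficients of GM, FGM and the heavy-ball method by fitting a line segment into the triangle that these inequalities define.

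The work closest to our argument is [6]. It bounds the largest root modulus of a monic polynomial from below by means of the value at $1$, with a repeated root as the extremal case. It then derives FGM and the heavy-ball method from such extremal polynomials.

In a different direction, Chen and Xu [10] use a Lyapunov function to show that another method matches the rate of OGM-$q$ to leading order as $q\to0$. That result is an upper bound and does not address the optimality of the coefficients.

The proof below uses none of these results.

### 3.3 The Optimal Coefficients When $\alpha=1/L$

The function $h(t):=(1-t)^2/(1+t)$ decreases strictly from $1$ to $0$ on $[0,1]$. Let $g\in(0,1)$ be the solution of $h(g)=q$, that is,
$$(1-g)^2=q(1+g),\qquad g=\frac{2+q-\sqrt{q^2+8q}}{2}.\tag{5}$$

**Theorem 3.1** (Kim and Fessler [5]). *Let $\alpha=1/L$. Then $\rho(T)\ge g$ for all real $\beta$ and $\gamma$. Equality holds if and only if*
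$$\beta=\frac{g^2}{1-q},\qquad\gamma=g.\tag{6}$$

*Proof.* By (3) and (4),
$$P_L(r)=r(r+\gamma),\qquad P_\mu(0)=\beta(1-q),\qquad P_\mu(1)=q(1+\gamma).$$

Suppose that $\rho(T)\le g$. Then $\gamma$ and the roots $r_1,r_2$ of $P_\mu$ lie in the disc $|r|\le g$, so
$$(1-g)^2\le|1-r_1|\,|1-r_2|=q\,|1+\gamma|\le q(1+g).\tag{7}$$
The two ends are equal by (5). Since $g$ is the only point of the disc nearest to $1$, and the only one farthest from $-1$, we get $r_1=r_2=\gamma=g$. Thus $\rho(T)=g$, and $\beta(1-q)=r_1r_2=g^2$ gives (6).

Conversely, assume (6). Then $P_\mu(r)=(r-g)^2$, because both sides are monic quadratics that agree at $0$ and $1$. For $\lambda=\theta\mu+(1-\theta)L$ with $0\le\theta\le1$, it follows that
$$P_\lambda(r)=\theta(r-g)^2+(1-\theta)\,r(r+g).\tag{8}$$
For every complex $r$ with $|r|>g$, we therefore have
$$\operatorname{Re}\frac{P_\lambda(r)}{r(r-g)}=\theta\Big(1-\operatorname{Re}\frac gr\Big)+(1-\theta)\frac{|r|^2-g^2}{|r-g|^2}>0.\tag{9}$$
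No such $r$ is a root, so $\rho(T)\le g$. ∎

AFM with $\alpha=1/L$ and the coefficients (6) is OGM-$q$. Both of its sequences satisfy (2) with $\rho(T)=g$.

The bound (7) uses only $\mu$ and $L$, whereas (9) covers every $\lambda\in[\mu,L]$. The theorem thus holds both for each individual $Q$ and for the worst case over the whole interval, which is the form used in [5].

One need not know $g$ in advance. Writing (7) with any attainable radius $\rho<1$ in place of $g$ gives $(1-\rho)^2\le q(1+\rho)$, and (5) is the case of equality.

*Remark.* The same evaluation at $1$ recovers the intermediate result of [5] on the best $\beta$ for the mode $\mu$ when $\gamma\ge-1$ is fixed. Let $\tau:=\sqrt{q(1+\gamma)}$, and let $R$ be the largest root modulus of $P_\mu$. From $\tau^2=|1-r_1||1-r_2|$ we get $1-R\le\tau\le1+R$, so $R\ge|1-\tau|$. The choice $\beta=(1-\tau)^2/(1-q)$ attains this bound, since it gives $P_\mu(r)=(r-1+\tau)^2$.

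### 3.4 Comparison of the Convergence Rates

The values $b,s\in(0,1)$ in Table 1 satisfy $(1-b)^2=q(1+b)^2$ and $3(1-s)^2=q(1+s)(3-s)$. Hence
$$h(b)=q(1+b)\;>\;h(g)=q\;>\;h(s)=q(1-s/3).$$
Since $h$ is decreasing and $\sqrt{3+q}<2$, we obtain
$$\frac{1-\sqrt q}{1+\sqrt q}\;<\;g\;<\;1-\frac{2\sqrt q}{\sqrt{3+q}}\;<\;1-\sqrt q.$$
This is the ordering stated in [5], with strict inequalities: OGM-$q$ is faster than both versions of FGM and slower than the heavy-ball method.

## 4 Further Properties of AFM

This section uses (8) to remove the $\epsilon$ from the rate of OGM-$q$, and then adapts (7) and (9) to other step sizes.

### 4.1 Exact Worst-case Bound of OGM-$q$

Finite-iteration bounds for FGM and the heavy-ball method on quadratic functions are studied in [11]. For the primary sequence $\{y_k\}$ of OGM-$q$, the following bound is exact at every iteration.

**Proposition 4.1.** *Let $c:=2(1-g)/(1+g)$. For all $k\ge0$, OGM-$q$ satisfies*
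$$\|y_k-x_*\|\le(1+ck)\,g^k\,\|x_0-x_*\|,$$
*with equality when $x_0-x_*$ is an eigenvector of $Q$ for $\mu$.*

*Proof.* Use an orthonormal eigenbasis of $Q$, and consider an eigenvalue $\lambda=\theta\mu+(1-\theta)L$. The corresponding component of $y_k-x_*$ is $g^kz_k$ times that of $x_0-x_*$. Here $z_0=1$, and $z_1=\theta(1-q)/g=\theta(1+c)$ by (5). By (1) and (8),
$$\theta(z_{k+1}-2z_k+z_{k-1})+(1-\theta)(z_{k+1}+z_k)=0,\qquad k\ge1.\tag{10}$$
It suffices to show that $|z_k|\le1+ck$. If $\theta=1$, then $z_k=1+ck$, which gives the case of equality. If $\theta=0$, then $z_k=0$ for $k\ge1$.

Let $0<\theta<1$. For any real solution of (10), define
$$E_k:=\theta(z_k-z_{k-1})^2+2(1-\theta)z_k^2.$$
Multiplying (10) by $2(z_{k+1}-z_k)$ gives
$$E_{k+1}-E_k=-\theta(z_{k+1}-2z_k+z_{k-1})^2\le0.$$
Write $z_k=u_k+cv_k$, where $u$ and $v$ solve (10) with $(u_0,u_1)=(1,\theta)$ and $(v_0,v_1)=(0,\theta)$. For $u$, we have $E_1=\theta(1+\theta)(1-\theta)\le2(1-\theta)$, so $|u_k|\le1$. For $v$, we have $E_1=\theta^2(2-\theta)\le\theta$, so $|v_k-v_{k-1}|\le1$ and $|v_k|\le k$. ∎

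### 4.2 The Optimal Coefficients for Other Step Sizes

Optimizing all three coefficients of AFM was left open in [5, Sec. 3.2]. The lower bound $\rho(T)\ge b$ is known for general two-step methods [6, 9]. We show that AFM approaches this bound but never attains it.

For $0<\alpha<2/(\mu+L)$, let $\eta:=(1-\alpha L)/(1-\alpha\mu)\in(-1,1)$. The quadratic
$$(1-t)^2-q(1+t)(1+\eta t)$$
is positive at $0$ and negative at $1$, so it has exactly one root $g_\alpha\in(0,1)$. In particular, $g_{1/L}=g$.

**Proposition 4.2.** *For $0<\alpha<2/(\mu+L)$, the minimum of $\rho(T)$ over $(\beta,\gamma)$ is $g_\alpha$. It is attained only at*
$$\beta=\frac{g_\alpha^2}{1-\alpha\mu},\qquad\gamma=\frac{(1-g_\alpha)^2}{\alpha\mu}-1.\tag{11}$$
*The infimum of $\rho(T)$ over all real $(\alpha,\beta,\gamma)$ is $b$, and it is not attained.*

*Proof.* Write $t:=g_\alpha$ and suppose that $\rho(T)\le t$. Then $P_\mu(t)\ge0$ and $P_L(-t)\ge0$, since otherwise there would be a real root outside $[-t,t]$. Let $a:=P_\mu(0)/t\in[-t,t]$, so that $P_L(0)=\eta at$ by (4). The differences
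$$P_\mu(r)-(r-t)(r-a)\qquad\text{and}\qquad P_L(r)-(r+t)(r+\eta a)$$
are constant multiples of $r$. Evaluating them at $t$ and $-t$ shows that the constants are nonnegative and nonpositive, respectively. Evaluating at $1$ then gives
$$(1-t)(1-a)\le P_\mu(1)=qP_L(1)\le q(1+t)(1+\eta a).$$
The ratio of the right end to the left end increases strictly with $a$, because $\eta>-1$, and it equals $1$ at $a=t$. Hence $a=t$ and $P_\mu(1)=(1-t)^2$. Thus $P_\mu(r)=(r-t)^2$, so $\rho(T)=t$, and (4) gives (11).

Conversely, assume (11). Comparing values at $0$ and $1$ gives $P_\mu(r)=(r-t)^2$ and $P_L(r)=(r+t)(r+\eta t)$. With $\theta$ as in (8),
$$\frac{P_\lambda(r)}{(r-t)(r+\eta t)}=\theta\,\frac{r-t}{r+\eta t}+(1-\theta)\,\frac{r+t}{r-t}.$$
For real $u$ and $v$, the ratio $(r-u)/(r-v)$ has positive real part outside the closed disc with diameter $[u,v]$. Both ratios on the right therefore have positive real part when $|r|>t$, and so $\rho(T)\le t$.

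As $\alpha\downarrow0$, we have $\eta\to1$ and $g_\alpha\to b$. Finally, if some real coefficients gave $\rho(T)\le b$, then
$$(1-b)^2\le|P_\mu(1)|=q|P_L(1)|\le q(1+b)^2=(1-b)^2.$$
This would force $P_\mu(r)=(r-b)^2$ and $P_L(r)=(r+b)^2$. By (4), $P_\mu(0)=P_L(0)\ne0$ implies $\alpha=0$, which contradicts $P_\mu(1)\ne0$. ∎

## 5 Conclusions

We proved the optimality, uniqueness and rate of the OGM-$q$ coefficients of Kim and Fessler from the two inequalities (7) and (9). The proof also explains the rate: a spectral radius $\rho<1$ requires $\gamma\le\rho$ at the largest eigenvalue and $q(1+\gamma)\ge(1-\rho)^2$ at the smallest, and OGM-$q$ makes both requirements tight. The same polynomials gave an exact finite-iteration bound and settled the optimization over all three coefficients. These results concern constant coefficients and quadratic functions, and do not determine the worst-case rate of OGM with adaptive restart.
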